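# Minimum-Perimeter Tiles Without Case Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Yackel and Meyer determined the least semi-perimeter, and hence the least perimeter, of a set of $A$ cells in the square grid. The values are $\lceil 2\sqrt A\,\rceil$ and $2\lceil 2\sqrt A\,\rceil$, the second going back to Harary and Harborth. We give a self-contained proof with no case distinctions. The lower bound is the usual count of rows and columns. The simplification is in showing that it is attained: the identity behind the bound, read in the other direction, supplies a rectangle that only has to be filled row by row. Short proofs follow for Yackel and Meyer's descriptions of the optimal rectangles and of all optimal tiles, and for their diagonal tiling of the $N\times N$ torus by $N$ tiles.

## 1 Introduction

When a computation on a grid is divided among processors, data must be exchanged wherever neighboring cells have different owners. The perimeter of a processor's share is therefore a measure of its communication cost, and one would like to know how small it can be for a given workload. Figure 1 shows ten cells laid out in rows of length four. Their perimeter is 14, which is the least possible.

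$$
\begin{array}{cccc}
8&9&&\\
4&5&6&7\\
0&1&2&3
\end{array}
$$

Figure 1: An optimal tile of ten cells, numbered in the order of filling

The main theorem of Yackel and Meyer [8, Theorem 4] settles this question for every number of cells. Harary and Harborth [5] had obtained the minimum perimeter earlier, using spirals as extremal shapes. The shortest complete argument we know appears in Cloitre [2, proof of Proposition 6.1]. It counts rows and columns for the lower bound. For attainment it grows a square first by a row and then by a column, and compares the result with the bound in three ranges of the area.

We keep the lower bound, which we have not been able to shorten, and replace the second half. The two stages of growth become one filling rule, and the three ranges become one inequality. The gain is modest, since the known proof is already short. The ingredients are classical, and so brief an arrangement of them may be folklore. No cited result is used in our proofs.

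### 1.1 Overview

Notation is fixed in §2, and §3 contains the whole proof of the main theorem. The later sections are applications: §4 describes the optimal configurations and §5 tiles the torus. We conclude in §6.

## 2 Problem Statement

Cells are unit squares indexed by $\mathbb Z^2$. A *configuration* is a finite nonempty set of cells, and a *tile* is a configuration that is connected through shared edges. The *perimeter* $\mathcal P(C)$ counts the edges that separate a cell of $C$ from a cell outside $C$.

Following [8], we call rows and columns *slices*. The *semi-perimeter* $\mathcal S(C)$ is the number of slices that meet $C$. A *run* is a maximal block of consecutive cells of $C$ in a given slice, and $C$ is *slice-convex* if no slice contains more than one run.

**Given:** an integer $A\ge1$.

**Find:** the minima $\mathcal S^*(A)$ and $\mathcal P^*(A)$ of $\mathcal S(C)$ and $\mathcal P(C)$ over all configurations of $A$ cells, connected or not.

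## 3 Tight Lower Bounds

### 3.1 Perimeter and Slices

Each run has two end edges, and each border edge ends exactly one run. Thus $\mathcal P(C)$ is twice the number of runs, and

$$
\mathcal P(C)\ge 2\mathcal S(C),\quad\text{with equality if and only if $C$ is slice-convex.}\tag{1}
$$

This is the observation made in [8, Lemma 2].

### 3.2 Minimum Semi-perimeter and Perimeter

Placing $A$ cells in rows of length $w\ge 1$, as in figure 1, produces

$$
T_w(A)=\{(x,y)\in\mathbb Z^2:\ 0\le x<w,\ \ 0\le x+wy<A\}.
$$

Each occupied row is a single run starting at $x=0$, and each occupied column is a single run starting at $y=0$. Hence $T_w(A)$ is a slice-convex tile.

**Theorem 1** *Let $A\ge1$ and $s=\lceil2\sqrt A\,\rceil$. Then $\mathcal S^*(A)=s$ and $\mathcal P^*(A)=2s$. Both minima are attained by $T_w(A)$ with $w=\lceil s/2\rceil$.*

**Proof:** If $A$ cells occupy $r$ rows and $c$ columns, then $A\le rc$, so

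$$
(r+c)^2=4rc+(r-c)^2\ge4A.\tag{2}
$$

Their semi-perimeter $r+c$ is an integer, so it is at least $s$. By (1) their perimeter is at least $2s$.

Now apply the same identity to $w=\lceil s/2\rceil$ and $h=\lfloor s/2\rfloor$:

$$
4wh=s^2-(w-h)^2\ge4A-1.
$$

Since $wh$ is an integer, $wh\ge A$. So $T_w(A)$ fits in a $w\times h$ rectangle, and its semi-perimeter is at most $w+h=s$. By (1) its perimeter is at most $2s$. ∎

The proof never locates $A$ between consecutive squares. It starts from the target $s$, and splitting $s$ into nearly equal integers loses at most a quarter of a cell from the area $s^2/4$. That is too little to matter.

The first paragraph of the proof is standard; see Cloitre [2] and Zhang [9, Lemma 3.11]. In [8] the bound $\mathcal S\ge\lceil 2\sqrt A\,\rceil$ is credited to Ghandeharizadeh *et al* [4]. The arithmetic of the second paragraph is that of the classical formula $\lceil s/2\rceil\lfloor s/2\rfloor=\lfloor s^2/4\rfloor$. This quantity appears, split by parity, in [8, Theorem 3], and is then inverted by means of a sequence of nearly square rectangles. Cutting a tile out of a rectangle of the target semi-perimeter is also a known idea. It is used in [8, §4.2] and by Kurz [6] to list the optimal tiles after the minimum has been found, and in [9, §1.1] to define a particular one. Here it serves to find the minimum.

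Two points remain in order to match the statement in [8] exactly. First, that paper also describes the semi-perimeter as the width plus height of the smallest enclosing rectangle. This can exceed $\mathcal S(C)$ for disconnected $C$. It is never smaller, however, and our tile fits in a $w\times h$ rectangle, so both definitions have minimum $s$. Second, [8] writes the minimum in the following form, referring elsewhere for its equality with $s$.

**Corollary 2** *Let $A\ge 1$, $u=\lceil\sqrt A\,\rceil$ and $\ell=\lfloor\sqrt A\rfloor$. Then $\mathcal S^*(A)=iu+(2-i)\ell$, where $i$ is the least positive integer with $u^i\ell^{2-i}\ge A$.*

**Proof:** The formula selects the least semi-perimeter among those of the rectangles $u\times\ell$ and $u\times u$ that hold $A$ cells. By theorem 1 this is at least $s$, so it suffices to show that $w\times h$ is one of the two. From $2\ell\le s\le2u$ we get $\ell\le h\le w\le u\le \ell+1$, and $w^2\ge wh\ge A$ forces $w=u$. ∎

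### 3.3 Total Perimeter

**Corollary 3** *If a domain in the planar grid is divided so that processor $p$ receives $A_p\ge1$ cells, then the total perimeter is at least $\sum_p2\lceil2\sqrt{A_p}\,\rceil$.*

**Proof:** Apply theorem 1 to each processor and add. ∎

## 4 Other Configurations with Minimum Perimeter

Call a configuration *optimal* if it has the least perimeter for its area. In this section we recover Theorems 7 and 8 of [8], together with the procedure given there for generating optimal tiles.

### 4.1 Optimal Rectangles

**Theorem 4** *For integers $x\ge1$ and $k\ge0$, the $x\times(x+k)$ rectangle is optimal if and only if $k\le\lceil2\sqrt x\,\rceil$.*

**Proof:** The rectangle has perimeter $2(2x+k)$. By theorem 1 it is optimal exactly when $2x+k-1<2\sqrt{x(x+k)}$. Squaring and cancelling turns this into

$$
(k-1)^2<4x.\tag{3}
$$

Since $k-1>-2\sqrt x$, condition (3) says that $k-1<2\sqrt x$, that is, $k\le\lceil2\sqrt x\,\rceil$. ∎

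The conditions of [8, Theorem 7] are obtained by substitution. For $k=2j$, (3) reads $1+j(j-1)\le x$, and the largest such $j$ is the integer nearest to $\sqrt x$. For $k=2j+1$ it reads $1+j^2\le x$, and the largest such $j$ is $\lfloor\sqrt{x-1}\rfloor$. (The last expression agrees with the proof in [8]; the statement there has $\lfloor\sqrt x-1\rfloor$.)

### 4.2 Optimal Tiles of Arbitrary Shape

**Theorem 5** *A configuration of $A$ cells is optimal if and only if it is slice-convex and its smallest enclosing rectangle has semi-perimeter $s=\lceil2\sqrt A\,\rceil$. Every optimal configuration is a tile.*

**Proof:** The two conditions give $\mathcal P=2\mathcal S\le2s$, so they are sufficient.

Conversely, let $C$ be optimal, with $r$ occupied rows and $c$ occupied columns. By (1) and theorem 1, $C$ is slice-convex and $r+c=s$. Some column contains $r$ cells of $C$, since otherwise $4A\le4(r-1)c\le(s-1)^2$, contrary to the definition of $s$. These $r$ cells form one run, which meets the run of every occupied row. So $C$ is connected. Its occupied rows are therefore consecutive, as are its occupied columns, and its enclosing rectangle has semi-perimeter $r+c=s$. ∎

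A *corner cell* of a slice-convex configuration is a cell that lies at an end of both its runs.

**Corollary 6** *The optimal configurations of area $A$ are exactly those obtained from a rectangle of semi-perimeter $s=\lceil2\sqrt A\,\rceil$ and area at least $A$ by deleting corner cells, one at a time, until $A$ cells remain.*

**Proof:** Deleting a corner cell preserves slice-convexity and does not increase $\mathcal S$. Every result of the procedure thus has perimeter at most $2s$.

For the converse, by theorem 5 it suffices to show that any slice-convex tile can be enlarged to its enclosing rectangle by reversing such deletions. If the tile is not a rectangle, the runs of some two adjacent rows cover different sets of columns. These sets overlap because the tile is connected. Hence some empty cell lies next to an end of one run and directly above or below a cell of the other. This cell is inside the enclosing rectangle, and adding it extends the existing runs in its row and its column. The result is a slice-convex tile with the new cell as a corner cell. Repeat until the rectangle is full. ∎

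Related descriptions are given by Alonso and Cerf [1] and by Kurz [6], who also counts the optimal tiles. The inequality $A>(r-1)c$ used in theorem 5 appears in [6] and in [9, Lemma 3.10].

## 5 Toroidal Domains

In the database problem of [8, §7], each of $N$ processors receives $N$ cells of the torus $\mathbb Z_N^2$. The cost is the sum, over the processors, of the number of slices each one meets. The numbering in figure 1 solves this problem as well. Labelling cells by a linear form modulo $N$ is the device used for L-shaped tiles in the theory of double-loop networks (see Wong and Coppersmith [7] and Fiol *et al* [3]).

**Theorem 7** *For integers $1\le w\le N$, the translates $T_w(N)+(jw,-j)$, $j\in\mathbb Z_N$, reduced modulo $N$, partition $\mathbb Z_N^2$ into $N$ sets of $N$ cells. For $w=\lceil\sqrt N\,\rceil$ the cost is $N\lceil2\sqrt N\,\rceil$, which is the minimum over all partitions into $N$ sets of $N$ cells.*

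**Proof:** Give the cell $(x,y)$ the label $x+wy \bmod N$. The tile $T_w(N)$ carries each label once, and the translations preserve labels. So each translate has $N$ distinct cells on the torus. If a cell belongs to the $j$th translate, its label determines the cell of $T_w(N)$ from which it came, and the difference of their rows determines $j$. The $N$ translates are therefore disjoint, and they cover all $N^2$ cells.

As shown in the proof of corollary 2, $\lceil\sqrt N\,\rceil$ is the width used in theorem 1. For this width each translate meets at most $\lceil2\sqrt N\,\rceil$ slices. No set of $N$ cells meets fewer, because the count (2) is also valid on the torus. ∎

Theorem 11 of [8] is the partition statement for $w=\lfloor N/\lfloor\sqrt N\rfloor\rfloor$, with the rows numbered in the opposite direction.

## 6 Conclusions and Future Work

The minimum perimeter of $A$ grid cells follows from counting runs and using one quadratic identity twice. The optimal tile is given by one formula for all $A$, and that formula also explains why the tile partitions the torus. The attainment step relies on a feature of two dimensions, namely that rounding the sides of a square at fixed integer semi-perimeter costs less than one cell. Rounding the sides of a cube can cost many cells, so an equally direct treatment of the three-dimensional problem solved in [1] would need a further idea.
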